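# On the Limits of Linear Controller Design for the Quadcopter in Euclidean Space

Claude

*Autonomous unpublished manuscript*

**Summary.** Chang's method designs controllers for a system on a manifold by linearizing in an ambient Euclidean space, and its guarantee is local. For the quadcopter with unconstrained torque and signed thrust, we show that the room for improvement depends on the embedding. In Chang's embedding, with his cancellation of the gyroscopic term, every linear time-invariant controller that stabilizes hover needs worst-case time at least a power of $L$ to bring errors of size $L$ into a fixed ball. The exponent depends only on the controller's order. For almost every gain, some trajectory diverges exponentially. Chang's own controller, with diagonal gains and no integral action, answers a large step along the first horizontal axis by falling forever with spin of order $t^{3/2}$. In a second embedding of the same dimension, a memoryless linear controller reaches a sufficiently large fixed ball in time $\Theta(\log L)$. For references with bounded rates and with thrust bounded above and away from zero, it tracks position from every initial state and attitude from almost every initial state.

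## 1 Introduction

A system on a manifold can be controlled in a single Cartesian coordinate system once the manifold is embedded in Euclidean space. Chang [1] turned this observation into a design method and obtained quadcopter controllers that are linear in the ambient coordinates. They have no coordinate singularities and perform well in his simulations with sizable initial errors, but the theorem behind them is local. It is natural to ask whether a better choice of gains would make them work in the large.

The obstacle is fast rotation. A controller that is linear in inertial position can turn a large position error into a sustained spin, and the spin averages out the thrust perpendicular to its axis. We describe this regime by an eigenvalue problem and show that its solutions are shadowed by true trajectories. This yields lower bounds for time-invariant hover controllers of every order. The obstacle disappears when position and velocity are embedded in body coordinates. A linear torque can then act like the restoring torque of a pendulum, and we construct a Lyapunov function for it on the whole state space.

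The embedding method has been extended to observer-based control [2] and combined with nonlinear Lyapunov designs for attitude [3, 4]. For the quadcopter, results in the large use nonlinear feedback. They include almost global convergence [5, 6, 7], hybrid tracking [8], and global convergence to a small neighborhood [9, 10]. The closest to our positive result is the rendezvous controller of Roza, Maggiore and Scardovi [10], discussed in Remark 3. On the negative side, the topological obstruction of Bhat and Bernstein [11] applies to all continuous time-invariant feedback and so cannot distinguish two embeddings. Nearer in spirit is the theorem that saturated linear feedback cannot globally stabilize a chain of three or more integrators [12, 13]. We know of no earlier lower bound on recovery time for linear quadcopter controllers of arbitrary order, and of no earlier linear controller that tracks position globally.

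Section 2.1 fixes the setting, Sections 2.2 and 2.3 treat the two embeddings, and Section 3 concludes. Inputs are unconstrained throughout. The contributions are:

1. at hover, in Chang's model and embedding, a polynomial lower bound on recovery time for all stabilizing linear time-invariant controllers, and a divergent trajectory for almost all gains (Theorems 1 and 2);
2. the exact asymptotics of a divergent step response of Chang's controller with diagonal gains and no integral action (Theorem 3);
3. in the body embedding, a linear controller with logarithmic recovery time that tracks position globally, for the references admitted in [1] (Theorem 4).

The negative results concern the worst initial state. They do not rule out almost global convergence in Chang's embedding, and they do not cover time-varying gains.

## 2 Main Results

### 2.1 Mathematical Preliminaries

Norms are Euclidean, $e_1,e_2,e_3$ is the standard basis, and $\hat a b=a\times b$. For a unit vector $n$, let $P_n=I-nn^T=-\hat n^2$. Let $\mathcal S$ be the set of the four diagonal matrices in $\mathrm{SO}(3)$. Auxiliary symbols are local to the subsection that introduces them.

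We use two standard facts. By Brouwer's theorem, a continuous vector field on a closed ball that points strictly outward on the boundary has a zero. By Barbalat's lemma, a uniformly continuous function whose integral over $[0,\infty)$ converges tends to zero.

The quadcopter is
$$\dot R=R\hat\Omega,\qquad \mathbb I\dot\Omega=\mathbb I\Omega\times\Omega+\tau,\qquad \dot x=v,\qquad \dot v=-ge_3+fRe_3,\tag{1}$$
where $R\in\mathrm{SO}(3)$, $\tau\in\mathbb R^3$ and $f\in\mathbb R$. Negative thrust is allowed, as it is in the closed loop of [1]. The preliminary feedback of [1] reduces the second equation to $\dot\Omega=u$, which is the case $\mathbb I=I$, $\tau=u$ of (1). The transversal stabilization term of [1] vanishes on $\mathrm{SO}(3)$ and is omitted.

We compare two embeddings of the state space in $\mathbb R^{18}$:
$$\iota_{\rm in}=(R,\Omega,x,v),\qquad \iota_{\rm body}=(R,\Omega,R^Tx,R^Tv).\tag{2}$$
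The first is Chang's. Both send the hover state to $\iota_0=(I,0,0,0)$. A *linear time-invariant (LTI) controller of order $j\ge0$* in the embedding $\iota$ is
$$(\tau,\ f-g,\ \dot\zeta)=K(\iota-\iota_0,\ \zeta),\qquad \zeta\in\mathbb R^j,\tag{3}$$
where $K$ is any constant matrix. At hover, the quadcopter controllers of [1] with thrust extension $\ddot f=q$ have this form. Their state $\zeta$ consists of $f-g$, $\dot f$ and any integrators.

Put $w=(\Omega,x,v,\zeta)$. The *recovery time* $T_r(L)\in[0,\infty]$ is the infimum of the times $T\ge0$ such that every closed-loop solution with $\|w(0)\|\le L$ satisfies $\|(\Omega,x,v)(t)\|\le r$ for all $t\ge T$.

### 2.2 Lower Bounds in the Inertial Embedding

#### 2.2.1 Theory

Let $\mathbb I=I$ and $\iota=\iota_{\rm in}$. The closed loop (1), (3) is
$$\dot R=R\hat\Omega,\qquad \dot w=Aw+(c^Tw)ERe_3+h(R),\qquad \Omega=Cw.\tag{4}$$
Here $E$ inserts a vector into the $v$-component, and $c^Tw$ is the part of the thrust that depends on $w$. The function $h$ is smooth on $\mathrm{SO}(3)$, with $h(I)=0$. We have $E^TA=0$ and $CE=0$. Solutions exist for all time, because the equation for $w$ has linear growth.

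If the body spins fast about a body axis $n$ that points in the spatial direction $b$, the mean of $Re_3$ is $n_3b$. The next proposition turns eigenvectors of the averaged equation into true solutions. Its proof combines averaging [14] with Ważewski's retraction argument [15].

**Proposition 1.** *Suppose that $\lambda\ge0$, unit vectors $n,b$ and a vector $w_*$ satisfy*
$$Aw_*+n_3(c^Tw_*)Eb=\lambda w_*,\qquad Cw_*=n.\tag{5}$$
*Let $N=11+j$. There is $M>0$ with the following property. If $0<T\le\infty$ and $M(1+t)^{2N}\le Le^{\lambda t}$ on $[0,T)$, then some solution of (4) satisfies*
$$\|w(t)-Le^{\lambda t}w_*\|\le M(1+t)^N\quad\text{on }[0,T).\tag{6}$$

*Proof.* Since $L\ge M$, we may take $L$ large. Put $\ell=Le^{\lambda t}$ and $f_*=c^Tw_*$, and define
$$y=w-\ell w_*+f_*ER\hat ne_3,\qquad \ell_1=n\cdot\Omega,\qquad m=R\Omega/\ell_1,\qquad \sigma=\ell P_bm.$$
Then $\Omega=\ell n+Cy$ and $m=Rn+RP_nCy/\ell_1$. As $\sigma\in b^\perp$, the vector $z=(y,\sigma)$ lies in a space of dimension $N$. We work in the region $\mathcal U$ where $\|z\|^2\le\ell$ and $b\cdot Rn>0$. Implied constants are independent of $L$ and $t$.

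*Averaging.* Multiplying $\dot R=R(\ell\hat n+\widehat{Cy})$ by $\hat n$ gives
$$\dot R\hat n=-\ell RP_n+R\widehat{Cy}\,\hat n.\tag{7}$$
In $\mathcal U$ we have $\ell/\ell_1=1+O(\ell^{-1/2})$ and $\ell P_bRn=\sigma-(\ell/\ell_1)P_bRP_nCy$. Since $1-b\cdot Rn\le\|P_bRn\|^2$, it follows that
$$\ell(Rn-b)=\sigma-P_bRP_nCy+O(1),\qquad Rn-b=O(\ell^{-1/2}).\tag{8}$$
Define a constant matrix $\Lambda$ by $\Lambda y=f_*\widehat{Cy}\,\hat ne_3+(c^Ty)e_3$. Equations (4), (5) and (7) give
$$\dot y=Ay+n_3f_*E\,\ell(Rn-b)+ER\Lambda y+O(1).$$
Substituting (8) and $R=Rnn^T+RP_n$, we obtain
$$\dot y=(A+Ebn^T\Lambda)y+n_3f_*E\sigma+E(RP_n\Lambda-n_3f_*P_bRP_nC)y+O(1).$$
In particular, $C\dot y=CAy+O(1)$ and $\dot\ell_1/\ell_1=\lambda+O(\ell^{-1/2})$. Because $\dot R\Omega=0$, we have $\dot m=R\frac{d}{dt}(P_nCy/\ell_1)$. Hence
$$\dot\sigma=\lambda\sigma+P_bRP_nC(A-\lambda I)y+O(1).$$

Thus $\dot z=\mathcal Az+\mathcal M(RP_n)z+O(1)$, where $\mathcal A$ is a constant matrix and $\mathcal M$ is a linear matrix-valued map. Neither depends on $L$. Set $\eta=z+\ell^{-1}\mathcal M(R\hat n)z$. By (7), the term containing $RP_n$ cancels, and
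$$\dot\eta=\mathcal A\eta+O(1)\quad\text{in }\mathcal U.\tag{9}$$

*Choice of the initial state.* Split $\eta=\eta_u+\eta_c$ according to the eigenvalues of $\mathcal A$ with positive and with nonpositive real part. Give the unstable subspace an inner product in which $\langle\mathcal A\eta_u,\eta_u\rangle$ is positive definite. By (9), there is $\rho\ge1$, independent of $L$, such that $\|\eta_u\|$ has positive derivative in $\mathcal U$ whenever $\|\eta_u\|\ge\rho$. Let $B$ be the closed ball of radius $2\rho$ in this subspace.

Each $z_0=(y,\sigma)\in B$ is the value of $z$ at an initial state in $\mathcal U$ that depends continuously on $z_0$. To see this, put
$$\Omega=Ln+Cy,\qquad \tilde n=\Omega/\ell_1,\qquad m=\sigma/L+(\|\tilde n\|^2-\|\sigma\|^2/L^2)^{1/2}b.$$
Let $R$ be the shortest rotation from the direction of $\tilde n$ to $n$, followed by a fixed rotation from $n$ to $b$, followed by the shortest rotation from $b$ to the direction of $m$. Then $R\tilde n=m$, and $y$ and $R$ determine $w$.

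Follow this solution until it leaves $\mathcal U$, or $\|\eta_u\|\ge\rho$, or $t=T$. Until then, variation of constants in (9) gives $\eta_c=O((1+t)^N)$. Hence $\|z\|\le M_1(1+t)^N$, with $M_1$ independent of $L$. If $M\ge4M_1^2$, this gives $\|z\|^2\le\ell/4$. Together with (8), it shows that the solution does not leave $\mathcal U$ first.

Suppose that for every $z_0\in B$ the inequality $\|\eta_u\|\ge\rho$ first holds at a time $t_e(z_0)<T$. The strict increase of $\|\eta_u\|$ makes $t_e$ continuous. So $z_0\mapsto\eta_u(t_e)$ is a continuous vector field on $B$ with no zero. On the boundary, $t_e=0$ and the field is $z_0+O(1/L)$, which points outward. This contradicts Brouwer's theorem.

Therefore some solution satisfies $\|z\|\le M_1(1+t)^N$ on $[0,T)$. If the unstable subspace is trivial, $z_0=0$ gives one. Enlarging $M$ yields (6). ∎

**Theorem 1.** *Let $\mathbb I=I$. Suppose that an LTI controller of order $j$ in the inertial embedding makes hover, with $\zeta=0$, locally asymptotically stable. Then there is $c_0>0$ such that, for every $r>0$ and all sufficiently large $L$,*
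$$T_r(L)\ge c_0L^{1/(22+2j)}.$$

*Proof.* Three rows of $A$ vanish, so there is $w_*\ne0$ with $Aw_*=0$ and $c^Tw_*=0$. If $Cw_*=0$, then $(R,w)=(I,sw_*)$ is an equilibrium for every $s$, contrary to asymptotic stability. We may therefore scale $w_*$ so that $n=Cw_*$ is a unit vector. Then (5) holds with $\lambda=0$ and any $b$.

Apply Proposition 1 with $T=(L/M)^{1/(2N)}-1$. It gives a solution with $\|w(0)\|\le L\|w_*\|+M$ and $\|\Omega(t)\|\ge L-\sqrt{ML}>r$ on $[0,T)$. Rescaling $L$ proves the claim. ∎

For most gains the recovery time is infinite. Let
$$\mathcal D=\begin{bmatrix}A&E\\ C&0\end{bmatrix},$$
and let $\mathcal D'$ be the same matrix with its last row replaced by $(c^T,0)$.

**Theorem 2.** *Suppose that $\mathcal D$ and $\mathcal D'$ are invertible. For every sufficiently small $\lambda>0$, system (4) has a solution along which $e^{-\lambda t}x(t)$ and $e^{-\lambda t}\Omega(t)$ converge to nonzero limits. In particular, $T_r(L)=\infty$ for all $r$ and all large $L$.*

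*The hypothesis holds outside a proper algebraic subset of the gains of each order $j$. It also does so within the class of gains with $\zeta=(f-g,\dot f)$.*

*Proof.* For small $\lambda\ge0$, the equations
$$(A-\lambda I)w+Ea=0,\qquad Cw=n$$
have a unique solution $(w,a)$, continuous in $(\lambda,n)$. For unit $n$, put $\psi_\lambda(n)=|n_3\,c^Tw|-\|a\|$.

At $\lambda=0$, the identity $E^TA=0$ forces $a=0$. If also $n=e_3$, then $c^Tw\ne0$, since otherwise $(w,0)\in\ker\mathcal D'$. Hence $\psi_\lambda(e_3)>0$ for small $\lambda$, whereas $\psi_\lambda(e_1)\le0$. So $\psi_\lambda$ vanishes at some $n$. There $a=n_3(c^Tw)b$ for a unit vector $b$, and (5) holds.

A sufficiently small positive $\lambda$ is not an eigenvalue of $A$, so $a\ne0$. The position component of $w$ is $a/\lambda^2$ and is thus nonzero. Now apply Proposition 1 with $T=\infty$ and $L$ large.

Both determinants are polynomials in $K$. They are nonzero for the controller $\tau=x-\Omega$, $f-g=x_3$, $\dot\zeta=\zeta$. They are also nonzero for $\tau=x-\Omega$, $\ddot f=x_3-(f-g)$. This proves the last two assertions. ∎

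**Remark 1.** Symmetric designs fall outside Theorem 2, but they diverge for an elementary reason. Suppose that hover is asymptotically stable and that the closed loop commutes with the reflections $D=\operatorname{diag}(-1,1,1)$ and $\operatorname{diag}(1,-1,1)$. These act by $(R,\Omega,x,v)\mapsto(DRD,-D\Omega,Dx,Dv)$ and linearly on $\zeta$.

On their common fixed set, $R\in\mathcal S$ is constant and the motion is vertical. The dynamics there are affine, with linear part the restriction $A_s$ of $A+sEe_3c^T$, where $s=R_{33}$. The function $\det(-A_s)$ is affine in $s$, zero at $s=0$ and positive at $s=1$. So $A_{-1}$ has a positive eigenvalue. Its eigenvector has $v\ne0$, since otherwise it would be an unstable eigenvector of $A_1$. Some upside-down solution therefore has unbounded velocity.

#### 2.2.2 Application to Chang's Quadcopter Controller

The solutions above start in a fast spin or upside down. For the controller of [1, Section 2.4], a level start from rest is enough. Choose units with $g=1$, and let $Z_s$ be the symmetric part of $R-I$. At hover, without integral action, that controller is
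$$\begin{aligned}(\tau_2,-\tau_1,\ddot f)={}&-K_3(\dot fe_3+\Omega\times e_3-2k_eZ_se_3)-K_2\big((f-1)e_3+(R-I)e_3\big)\\&-K_1v-K_0x-4k_e^2Z_se_3,\\ \tau_3={}&-a_1\Omega_3-a_0(R_{21}-R_{12})/2.\end{aligned}\tag{10}$$
Let each $K_i$ be diagonal, with first entry $\alpha_i$ and third entry $\beta_i$. The Hurwitz condition of [1] makes these entries positive. Put
$$\gamma=\alpha_0/\alpha_3,\qquad \kappa=\beta_0/\beta_2,\qquad X=\big(\alpha_1\kappa^2/(6\gamma^3)\big)^{1/4}.$$

**Theorem 3.** *Let $\mathbb I=I$ and apply (10) with positive diagonal $K_0,\dots,K_3$. Start from $R=I$, $\Omega=v=0$, $f=1$, $\dot f=0$ and $x=-Le_1$. If $L$ is sufficiently large, then as $t\to\infty$,*
$$x_1(t)\sim-Xt^{3/2},\qquad x_3(t)\sim-t^2/2,\qquad \|\Omega(t)\|\sim\gamma Xt^{3/2}.$$

*Proof.* The solution has the form $R=\exp(\theta\hat e_2)$, $\Omega=\omega e_2$, $x=(-y,0,z)$, where
$$\begin{gathered}\dot\theta=\omega,\qquad \ddot y=-f\sin\theta,\qquad \ddot z=f\cos\theta-1,\\ \dot\omega=-\alpha_3\omega-\alpha_2\sin\theta+\alpha_1\dot y+\alpha_0y,\\ \ddot f=-\beta_3\dot f-\beta_2(f+\kappa z)-\beta_1\dot z+\chi(\theta),\end{gathered}\tag{11}$$
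and $\chi$ is bounded. On $[0,1]$, the variables $z,\dot z,f,\dot f$ solve a linear system with bounded coefficients and input. They are therefore bounded independently of $L$, and so are $\dot y$ and $y-L$.

Let $s=t+L^{2/3}$. Fix a large constant $B$, and consider an interval $[1,T]$ on which
$$B^{-1}\le ys^{-3/2}\le B,\qquad |\dot y|\le Bs^{1/2},\qquad |\dot z|\le Bt.\tag{12}$$
For large $L$ these inequalities hold strictly at $t=1$. We shall recover them with constants independent of $B$. Implied constants may depend on $B$, but not on $L$ or $T$. The symbol $o(1)$ refers to $L\to\infty$, uniformly in $t$.

*Spin and thrust.* By (11), $\frac{d}{dt}(\omega-\gamma y)=-\alpha_3(\omega-\gamma y)+O(s^{1/2})$. Hence
$$\omega=\gamma(y-Le^{-\alpha_3t})+O(s^{1/2}),\qquad \dot\omega=O(s^{1/2}+Le^{-\alpha_3t}).\tag{13}$$
If $e^{-\alpha_3t}\le1/(2B)$, then $Le^{-\alpha_3t}\le y/2$. Otherwise $1\le t=O(1)$ and $y=L(1+o(1))$. In both cases $\omega>0$ and $1/\omega=O(s^{-3/2})$. Also $\omega$ and $\dot\omega$ are $O(s^{3/2})$.

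The pair $(f+\kappa z,\dot f)$ solves an exponentially stable linear system with input $O(t)$. So $f+\kappa z$, $\dot f$ and $\ddot f$ are $O(t)$, and $f=O(t^2)$. Put $\phi=f/\omega$. Since $t^2e^{-\alpha_3t}$ is bounded, we get $\phi=O(ts^{-1/2})$ and $\dot\phi=O(s^{-1/2})$.

*Vertical motion.* Integrating $\frac{d}{dt}(\dot z-\phi\sin\theta)=-1-\dot\phi\sin\theta$ gives
$$\dot z=\dot z(1)+1-t+O(ts^{-1/2}),\qquad z=-\tfrac12t^2+O(s^{3/2}),\qquad f=\tfrac12\kappa t^2+O(s^{3/2}).\tag{14}$$
This recovers the third bound in (12).

*Horizontal motion.* Put $\psi=\dot\phi/\omega=O(s^{-2})$. By (11), $\ddot\omega=-\alpha_1f\sin\theta+O(s^{3/2})$. Therefore
$$\dot\psi=\frac{\ddot f}{\omega^2}-\frac{3\dot f\dot\omega}{\omega^3}-\frac{f\ddot\omega}{\omega^3}+\frac{3f\dot\omega^2}{\omega^4}=\frac{\alpha_1f^2}{\omega^3}\sin\theta+O(s^{-1}).$$
Define
$$Y=y-\frac f{\omega^2}\sin\theta,\qquad p=\dot y-\phi\cos\theta+\psi\sin\theta+\frac{\alpha_1f^2}{4\omega^4}\sin2\theta.$$
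Then $Y=y+O(s^{-1})$, and differentiation gives
$$\dot p=\dot\psi\sin\theta+\frac{\alpha_1f^2}{2\omega^3}\cos2\theta+O(s^{-2})=\frac{\alpha_1f^2}{2\omega^3}+O(s^{-1}).$$
Let $c=\alpha_1\kappa^2/(8\gamma^3)$. Using (13) and (14), we arrive at
$$\dot Y=p+O(s^{-1}),\qquad \dot p=c\,t^4Y^{-3}+O(s^{-1}).\tag{15}$$
The mean horizontal force thus points away from the target.

Put $\eta=Ys^{-3/2}$, $\xi=ps^{-1/2}-\frac32\eta$ and $\varrho=(t/s)^4$. Let a prime denote $d/d(\log s)$. Then
$$\eta'=\xi+O(s^{-3/2}),\qquad \xi'=-2\xi-\tfrac34\eta+c\varrho\eta^{-3}+O(s^{-1/2}).\tag{16}$$
The energy $\mathcal E=\frac12\xi^2+\frac38\eta^2+\frac12c\varrho\eta^{-2}$ equals $\frac32+o(1)$ at $t=1$ and satisfies
$$\mathcal E'=-2\xi^2+\tfrac12c\varrho'\eta^{-2}+O(s^{-1/2}).\tag{17}$$

For $t\le L^{2/3}$, equation (15) gives $p\ge-O(1)$. Hence $Y\ge L(1-o(1))$ and $\eta\ge1/3$. For $t\ge L^{2/3}$ we have $\varrho\ge1/16$. In either case,
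$$\tfrac12c\eta^{-2}\le5c+16\mathcal E.$$
The function $\varrho$ increases within $[0,1]$, and the last term of (17) has integral $o(1)$ in $\log s$. Gronwall's inequality therefore gives $5c+16\mathcal E\le e^{16}(5c+25)$. This bounds $\eta$, $1/\eta$ and $\xi$ independently of $B$. Moreover,
$$\dot ys^{-1/2}=\xi+\tfrac32\eta+\frac{\kappa\sqrt\varrho}{2\gamma\eta}\cos\theta+o(1),$$
so the first two bounds in (12) are also recovered. Choose $B$ larger than the recovered constants, and then choose $L$ large. By continuity, (12) holds for all $t\ge1$.

Finally, (17) shows that $\xi^2$ is integrable in $\log s$, so $\xi\to0$ by Barbalat's lemma. By (16), the function $-2\xi-\frac34\eta+c\varrho\eta^{-3}$ is uniformly continuous in $\log s$ and has a convergent integral. It too tends to zero. Thus $\eta\to(4c/3)^{1/4}=X$, and (13) and (14) complete the proof. ∎

**Remark 2.** The gains simulated in [1] are $K_3=8I$, $K_2=32I$ and $K_1=K_0=64I$. They give $X=12^{-1/4}$. Theorem 3 describes the exact step response, which is planar. It makes no claim about the stability of that motion under perturbations out of the plane.

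### 2.3 Tracking Controller Design in the Body Embedding

Let $\mathbb I$ be any positive diagonal matrix. This covers the case $\mathbb I=I$ used above. It also covers a vehicle whose body axes are principal axes, with no preliminary feedback at all.

Take a smooth solution $(R_0,\Omega_0,x_0,v_0)$ of (1) with inputs $(\tau_0,f_0)$. As in [1], assume that
$$\Omega_0,\ \dot\Omega_0,\ f_0,\ \dot f_0\ \text{are bounded},\qquad \inf_{t\ge0}f_0(t)>0.\tag{18}$$
For positive gains $k_x,k_v,\mu,k$, consider the controller
$$\begin{aligned}\varphi&=R^T\big(f_0R_0e_3-k_x(x-x_0)-k_v(v-v_0)\big),\qquad f=e_3\cdot\varphi,\\ \tau&=R^TR_0\tau_0-k(\Omega-R^TR_0\Omega_0)+k^2\big(f_0^{-1}e_3\times\varphi+\mu\,e_1\times R^TR_0e_1\big).\end{aligned}\tag{19}$$
It is linear in $\iota_{\rm body}$ and equals $(\tau_0,f_0)$ on the reference. It therefore has the form used in [1]: the reference input plus a gain $K(t)$ applied to the ambient error. The gain is constant at hover, and it is bounded whenever $x_0$ and $v_0$ are.

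Introduce the errors
$$\xi=(x-x_0,v-v_0),\qquad Q=R_0^TR,\qquad \omega=\Omega-Q^T\Omega_0,\qquad \nu=\omega/k.$$
Let $d=-f_0^{-1}R_0^T(k_x(x-x_0)+k_v(v-v_0))$. By (18), $d=D(t)\xi$ with $D$ and $\dot D$ bounded. Put
$$\Gamma_0=e_3\times Q^T(e_3+d),\qquad \Gamma=\Gamma_0+\mu\,e_1\times Q^Te_1,\qquad s=\|\xi\|+\|\Gamma\|.$$
With the Hurwitz matrix $A_0=\begin{bmatrix}0&I\\-k_xI&-k_vI\end{bmatrix}$, the closed loop becomes
$$\dot\xi=A_0\xi+\big(0,\ f_0R(e_3\times\Gamma_0)\big),\qquad \dot Q=kQ\hat\nu,\qquad \mathbb I\dot\nu=k(\Gamma-\nu+\mathbb I\nu\times\nu)+\varepsilon.\tag{20}$$
Writing $\bar\Omega=Q^T\Omega_0$, the remainder is
$$\varepsilon=\mathbb I\nu\times\bar\Omega+\mathbb I\bar\Omega\times\nu+\mathbb I(\nu\times\bar\Omega)+k^{-1}\big(\mathbb I\bar\Omega\times\bar\Omega+Q^T\tau_0-\mathbb IQ^T\dot\Omega_0\big).$$
The last bracket vanishes for $Q\in\mathcal S$, because such $Q$ commute with $\mathbb I$ and the reference solves (1). Hence
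$$\|\varepsilon\|\le C\big(\|\nu\|+\operatorname{dist}(Q,\mathcal S)\big).\tag{21}$$
Until $k$ is fixed, the letters $C$ and $c$ denote positive constants independent of time, of the state and of $k\ge1$. They may depend on $\mu$.

**Lemma 1.** *If $0<\mu\le1/2$, then $\|\Gamma_0\|\le2\|\Gamma\|+2\mu\|d\|$ and $\operatorname{dist}(Q,\mathcal S)\le Cs$.*

*Proof.* The part of $\Gamma$ orthogonal to $e_3$ is $\Gamma_0-\mu Q_{13}e_2$. Also $|Q_{13}|\le\|Qe_3\times e_3\|\le\|\Gamma_0\|+\|d\|$. These give the first inequality.

For $d=0$, that inequality shows that $\Gamma=0$ forces both summands of $\Gamma$ to vanish, so that $Q\in\mathcal S$. Near $S\in\mathcal S$, write $Q=S\exp\hat\theta$. Then
$$\Gamma|_{d=0}=-\Lambda_S\theta+O(\|\theta\|^2),\qquad \Lambda_S=\operatorname{diag}(S_{33},\ S_{33}+\mu S_{11},\ \mu S_{11}).\tag{22}$$
Each $\Lambda_S$ is invertible. By compactness, $\operatorname{dist}(Q,\mathcal S)\le C\|\Gamma|_{d=0}\|\le C(\|\Gamma\|+\|d\|)$. ∎

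Let $P$ solve $A_0^TP+PA_0=-4I$, and put $\rho=(1+\xi^TP\xi)^{1/2}$. By Lemma 1,
$$\tfrac{d}{dt}\,\xi^TP\xi\le-4\|\xi\|^2+C_*\|\xi\|(\|\Gamma\|+\mu\|\xi\|),$$
where $C_*$ is independent of $\mu$ and $k$. Fix $\mu\le\min\{1/2,1/C_*\}$. With $C_0=C_*^2/8$, we obtain
$$\dot\rho\le(-\|\xi\|^2+C_0\|\Gamma\|^2)/\rho.\tag{23}$$

For $0<\delta\le1$, take a smooth function $\psi(\xi)\in[0,1]$ that equals $1$ for $\|\xi\|\le\delta/2$ and $0$ for $\|\xi\|\ge\delta$. Define
$$\begin{gathered}H=\tfrac12\nu\cdot\mathbb I\nu-(e_3+d)\cdot Qe_3-\mu Q_{11}+\psi(\xi)d_3Q_{33},\qquad J=\mathbb I\nu\cdot\Gamma/\rho,\\ V=\rho-1+(aH-bJ)/k,\qquad W=\|\nu\|^2+s^2/\rho.\end{gathered}$$
The last term of $H$ removes the part that is linear in $\xi$ at all four points of $\mathcal S$. This is what gives exact convergence.

**Proposition 2.** *Let $b=2C_0+2$. If $a$ is sufficiently large, then $\delta$ sufficiently small, and then $k$ sufficiently large, we have $\dot V\le-W/4$ along every solution of (20).*

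*Proof.* We have $s\le C\rho$ and $\rho\le C(1+s)$, so $\min\{1,s\}\le Cs/\rho$. Lemma 1, (20) and (21) now give
$$\begin{gathered}\operatorname{dist}(Q,\mathcal S)\le Cs/\rho,\qquad \|\varepsilon\|\le C(\|\nu\|+s/\rho),\\ \|\dot\xi\|+\|\dot d\|+|\dot\rho|\le Cs,\qquad \|\dot\Gamma\|\le C(k\rho\|\nu\|+s).\end{gathered}$$
Note also that $\|\nu\|s/\rho\le W$. Inserting these bounds in
$$\rho\dot J=k(\Gamma-\nu+\mathbb I\nu\times\nu)\cdot\Gamma+\varepsilon\cdot\Gamma+\mathbb I\nu\cdot\dot\Gamma-(\dot\rho/\rho)\,\mathbb I\nu\cdot\Gamma$$
gives a constant $C_1$ such that
$$\dot J\ge k\|\Gamma\|^2/(2\rho)-C_1k\|\nu\|^2-CW.\tag{24}$$

In $\dot H$, the two terms $\pm k\nu\cdot\Gamma$ cancel and the gyroscopic term does no work. Thus
$$\dot H=-k\|\nu\|^2+\nu\cdot\varepsilon+\dot d\cdot(\psi Q_{33}e_3-Qe_3)+\dot\psi\,d_3Q_{33}+\psi d_3\dot Q_{33}.$$
We bound the last four terms, writing $C_\delta$ for constants that may depend on $\delta$.

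- The first is at most $CW$.
- The vector $\psi Q_{33}e_3-Qe_3$ is bounded and Lipschitz, and it vanishes when $\xi=0$ and $Q\in\mathcal S$. Its norm is at most $C_\delta\min\{1,s\}$, so the second term is at most $C_\delta W$.
- The third is supported where $\|\xi\|\le1$. There it is at most $C_\delta s\|\xi\|\le C_\delta W$.
- We have $|\dot Q_{33}|=k|\nu\cdot(e_3\times Q^Te_3)|\le Ck\|\nu\|\operatorname{dist}(Q,\mathcal S)$ and $|\psi d_3|\le C\delta$. So the fourth is at most $C\delta kW$.

Hence $\dot H\le-k\|\nu\|^2+(C\delta k+C_\delta)W$. For $a\ge bC_1+1$, combining this with (23) and (24) gives
$$\dot V\le-\frac{\|\xi\|^2+\|\Gamma\|^2}{\rho}-\|\nu\|^2+\Big(C\delta+\frac{C_\delta}k\Big)W.$$
The first two terms add up to at most $-W/2$. Choose $\delta$ and then $k$ so that the last coefficient is at most $1/4$. ∎

**Theorem 4.** *Let $\mathbb I$ be diagonal, let the reference satisfy (18), and let $k_x,k_v>0$. For every sufficiently small $\mu>0$ and then every sufficiently large $k$, the controller (19) has the following properties.*

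1. *There are $M,\lambda>0$ such that every solution exists for all $t\ge0$ and satisfies*
$$\|\xi(t)\|+\|\omega(t)\|^2\le Me^{-\lambda t}\big(\|\xi(0)\|+\|\omega(0)\|^2\big)+M.$$
2. *Along every solution, $\xi\to0$, $\omega\to0$, and $Q$ tends to an element of $\mathcal S$. The convergence is exponential, with a prefactor that depends on the solution.*
3. *The reference is locally exponentially stable, and $Q\to I$ for almost every initial state.*
4. *At hover, $T_r(L)=\Theta(\log L)$ as $L\to\infty$, for every sufficiently large $r$.*

*Proof.* In Proposition 2, take $a$ large enough that the form $\frac a2(\nu\cdot\mathbb I\nu+\theta\cdot\Lambda_I\theta)+b\,\mathbb I\nu\cdot\Lambda_I\theta$ is also positive definite.

*Global bounds.* Put $V_0=\rho-1+\|\nu\|^2/k$. We have $|H-\frac12\nu\cdot\mathbb I\nu|\le C\rho$ and $|J|\le C\|\nu\|$. Hence, for large $k$,
$$cV_0-C/k\le V\le CV_0+C/k.$$
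Also $W\ge cV_0$, since $s^2/\rho\ge c(\rho^2-1)/\rho\ge c(\rho-1)$. Proposition 2 then gives $\dot V\le-\lambda V+C/k$ for some $\lambda>0$. This proves part 1 and the upper bound in part 4. For the lower bound, take level vertical motion at hover. It obeys $\ddot x_3=-k_xx_3-k_v\dot x_3$, and so decays at most exponentially.

Along each solution, the errors and their derivatives are bounded and $\int_0^\infty W\,dt<\infty$. Barbalat's lemma gives $\xi,\Gamma,\nu\to0$. By Lemma 1 and continuity, $Q$ tends to a single $S\in\mathcal S$.

*Local analysis.* Use the coordinates $z=(\xi,\theta,\nu)$, where $Q=S\exp\hat\theta$. By (21), $z=0$ is an equilibrium of (20). The expansion of $V$ there has a constant term independent of $t$ and no linear term. By (22), its quadratic term is
$$q(t,z)=\tfrac12\xi^TP\xi+\frac1k\Big[\frac a2(\nu\cdot\mathbb I\nu+\theta\cdot\Lambda_S\theta)+b\,\mathbb I\nu\cdot\Lambda_S\theta+q_1(t,z)\Big],$$
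where $|q_1|\le C\|\xi\|(\|\theta\|+\|\nu\|)$. For $S=I$ and large $k$, the form $q$ is positive definite uniformly in $t$. Fix such a $k$. Constants may now depend on it.

Near $z=0$ we have $W\ge c\|z\|^2$. Comparing quadratic terms in Proposition 2 shows that $\dot q\le-c\|z\|^2$ along the linearization of (20). The coefficients of $q$ are bounded. So are the first two $z$-derivatives of the vector field near $0$, uniformly in $t$. Consequently there is a small ball about $0$ in which the difference $\Delta$ of any two solutions satisfies
$$\tfrac{d}{dt}q(t,\Delta)\le-c\|\Delta\|^2.\tag{25}$$
For $S=I$ this proves local exponential stability. For any $S$, if both solutions stay in the ball from time $t$ on and tend to $0$, then
$$q(t,\Delta(t))\ge c\int_t^\infty\|\Delta\|^2\ge c'\|\Delta(t)\|^2,\tag{26}$$
where the second inequality follows from $\|\dot\Delta\|\le C\|\Delta\|$. Taking one of the solutions to be $0$, we obtain part 2 from (25) and (26).

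If $S\ne I$, then $\Lambda_S$ has a negative diagonal entry, say the $i$th. So $q(t,(0,e_i,0))<0$ for all $t$. For an integer $t_0\ge0$, consider the Borel set of states at time $t_0$ whose solutions stay in the ball and tend to $0$. By (26), it meets each line parallel to $(0,e_i,0)$ at most once. It is therefore null by Fubini's theorem. Its preimage at time $0$ is null as well, because the flow is a diffeomorphism onto its image. A countable union over $t_0$ and $S\ne I$ proves part 3. ∎

**Remark 3.** The thrust law in (19) and the error $\omega$ are those of Lee, Leok and McClamroch [5]. Their torque normalizes the commanded force and requires it not to vanish. The unnormalized term $e_3\times\varphi$ appears in Roza, Maggiore and Scardovi [10]. So does a Lyapunov function containing $e_3\cdot\varphi$ and the square root of a quadratic form. Their torque includes a gyroscopic cancellation and a product of $\Omega$ with $\varphi$, and they prove rendezvous up to a small error. The use of total energy for attitude control follows Koditschek [16]. What Theorem 4 adds is that the nonlinear terms can be dropped, with exact convergence to a time-varying reference.

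**Remark 4.** Any smooth feedback becomes linear if its values are appended to the ambient coordinates. Theorem 4 does not use this device. The body embedding has the same dimension as Chang's, and it depends on neither the reference nor the gains.

## 3 Conclusion

For the quadcopter with unconstrained inputs, the reach of linear design in Euclidean space depends on the embedding. At hover in Chang's model and coordinates, every stabilizing time-invariant gain has at least polynomial recovery time. Almost every gain, as well as his own diagonal design, has a divergent trajectory. In body coordinates, one memoryless linear controller has logarithmic recovery time and tracks position from every initial state, for references satisfying (18).

We have not proved that every stabilizing LTI controller in the inertial embedding has a divergent trajectory, and we do not claim that the exponent in Theorem 1 is sharp. It also remains open whether some such controller converges from almost every initial state.
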